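# Sliced score methods under the best design with bounded moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dimension reduction in non-linear regression with a known score function, and ask how much a non-Gaussian design can help with links that defeat moment methods on Gaussian data. For any fixed order, we give a link such that, under every smooth design in high enough dimension, all sliced score moments up to that order vanish for some index space. We then construct, for each $q\ge2$, a Gaussian mixture with bounded $q$-th moments in all directions. Under this design, a paired version of sliced average derivative estimation recovers the index space of every fixed non-degenerate link, for all well-conditioned index matrices, in polynomial time from $d^{(q+2)/4}\log^2d$ observations. This exponent is optimal among statistics that depend arbitrarily on the covariates but whose terms involve polylogarithmically many responses. One link with two indices and Gaussian noise requires $d^{(q+2)/4}$ observations, up to logarithms, under every design with bounded $q$-th moments whose covariates and score have norms of order $\sqrt d$.

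## 1 Introduction

Regression in high dimension becomes tractable when the response depends on a few linear projections of the covariates. We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb R^d\times\mathbb R$ that follows this model:

**(A1)** $y=g(w^\top x)+\varepsilon$, where $w\in\mathbb R^{d\times k}$ has rank $k$, the link $g:\mathbb R^k\to\mathbb R$ is measurable, and $\varepsilon$ is independent of $x$.

The target is the span of the columns of $w$, called the effective dimension reduction (e.d.r.) space. Its orthogonal projector is denoted $\Pi$. We keep $k$, $g$ and the law of $\varepsilon$ fixed as $d$ grows. We call $g$ *non-degenerate* if there is no $v\ne0$ such that, for all $s$, $g(\cdot+sv)=g$ almost everywhere. The law of $x$ is the *design*. It has a density $p$ and score functions $S_j=(-1)^j\nabla^jp/p$.

**Sliced score moments.** Babichev and Bach [1] combined sliced inverse regression [2] with score-based moments [3, 4]. Their methods SADE and SPHD use $\mathbb E(S_1(x)|y)$ and $\mathbb E(S_2(x)|y)$, which take values in the e.d.r. space without any ellipticity assumption. One limitation remains: symmetries of the link can make these moments zero. Since scores allow almost any design, one may hope that a suitable design removes this limitation too. We determine how far this hope is justified.

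**Gaussian and spherical designs.** We say that the link has *order at least $m$* if, for a standard Gaussian $z\in\mathbb R^k$,
$$\mathbb E\big(S_j(z)\,\big|\,g(z)+\varepsilon\big)=0,\qquad 1\le j<m .$$
The largest such $m$ is the generative exponent of [5], or the first leap of [6]. It can be arbitrarily large. Under a Gaussian design, about $d^{\max(1,m/2)}$ observations are sufficient to find a first direction, and they are necessary for low-degree polynomials [5, 6]. This theory extends to spherically symmetric designs [7, 8].

**Designs that help.** A spiked covariance aligned with $w$ lowers the sample size [9]. Cornacchia, Mikulincer and Mossel [10] showed that a random shift of a Gaussian design makes regular single-index links learnable from a nearly linear number of observations. That design has a second moment of order $d$ along the shift, and the shift does nothing when $w$ is orthogonal to it. We look instead for one design that serves all links and all subspaces, within the following class. Fix $q\ge2$ and $K\ge1$.

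**(A2)** The density $p$ is positive and $C^1$, with $\mathbb E\,e^{\|x\|^2/(K^2d)}\le2$ and $\mathbb E\,e^{\|S_1(x)\|^2/(K^2d)}\le2$.

**(A3)** For every unit vector $v$, $\mathbb E|v^\top x|^q\le K^q$.

Assumption (A2) says that $x$ and its score have norms of order $\sqrt d$. It holds when their coordinates are sub-Gaussian. For some statements we also ask that the norm be concentrated:

**(A4)** $\mathbb P\big(\big|\|x\|^2-d\big|>K\sqrt d\log d\big)\le d^{-2q}$.

**The exponent $(q+2)/4$.** Section 2 shows that no smooth design rescues SADE and SPHD themselves. Section 3 gives a design and a paired estimator that recover every non-degenerate link from about $d^{(q+2)/4}$ observations. Section 4 gives a matching lower bound over all designs satisfying (A2) and (A3), for statistics of low degree in the responses.

The exponent has a simple heuristic explanation. Under (A3), two covariates are strongly aligned with probability at most about $d^{-q/2}$. Recovery takes about $d$ aligned pairs, which suggests $n^2d^{-q/2}\approx d$. The lower bound must also rule out any gain from larger groups of observations and from weaker alignments. To our knowledge, the optimal exponent over such a class of designs was not known.

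## 2 Estimation with infinite sample size

An asymmetric design can break the symmetry of a link for a given $w$. It cannot do so for all $w$ (see proof in Appendix A.1).

**Proposition 1.** *Let $k\ge2$, $g(z)=\operatorname{sign}(z_1\cdots z_k)$ and $d\ge4^k$. Let $p$ be any positive $C^{k-1}$ density whose derivatives up to order $k-1$ are integrable. There is a matrix $w$ with orthonormal columns such that, under (A1), $\mathbb E(S_j(x)|y)=0$ almost surely for all $1\le j<k$. For $k=3$, it is enough that $d\ge9$.*

With $k=3$, both SADE and SPHD therefore fail on some subspace under each such design. We must change the moment as well as the design. Let $N=\lceil d^{q/2}\log^2d\rceil$, fix centers $\mu_1,\dots,\mu_N\in\mathbb R^d$, and set
$$x=\frac{\mu_c+\xi}{\sqrt2},\qquad c\sim\mathrm{Unif}\{1,\dots,N\},\quad \xi\sim\mathcal N(0,I_d)\ \text{ independent}.\tag{1}$$
The score of component $c$ is $\sqrt2\,\xi$. For two observations that share the component $c$ and are otherwise independent, define
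$$\mathcal V=\mathbb E\big[e^{-|y-y'|}\,\xi\xi'^\top\big].$$
The weight $e^{-|y-y'|}$ is the probability that $y$ and $y'$ fall in the same slice when the cut points form a unit-rate Poisson process. Thus $\mathcal V$ is a SADE-type matrix, computed within each component and then averaged. Kernels on the response are used in this way in [6], and averages of smoothed gradients at random locations in [11].

**Lemma 1** (paired moment). *There are centers, depending only on $d$ and $q$, and a constant $K=K(q)$, such that for large $d$ the design (1) satisfies (A2)–(A4) and has covariance at least $I_d/2$. For every non-degenerate link and every noise law, there is $\lambda>0$ such that, for large $d$ and all $w$ with singular values in $[1/2,2]$,*
$$\lambda\Pi\preceq\mathcal V\preceq\Pi .$$

The proof is in Appendix A.2. From now on, (1) refers to these centers.

## 3 Estimation from finite sample and algorithm

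The following algorithm estimates $\mathcal V$. It uses $k$ and the design, but no knowledge of the link.

- Assign each $x_i$ to the nearest point $\mu_c/\sqrt2$.
- For each $c$ that receives at least two observations, take the first two, $(x,y)$ and $(x',y')$, and form
$$Z_c=\tfrac14e^{-|y-y'|}\big(S_1(x)S_1(x')^\top+S_1(x')S_1(x)^\top\big).$$
- Compute $\hat{\mathcal V}=M^{-1}\sum_cZ_c$, where $M=N\,\mathbb P(\mathrm{Bin}(n,1/N)\ge2)$.
- Return the projector $\hat\Pi$ on the $k$ leading eigenvectors of $\hat{\mathcal V}$.

For fixed $q$, the running time is polynomial in $n$ and $d$.

**Theorem 1.** *Assume (A1) with the design (1), a non-degenerate link, and singular values of $w$ in $[1/2,2]$. There are absolute constants $C_0,c_0>0$ such that, for large $d$ (uniformly in $w$) and $C_0\sqrt{Nd}\le n\le N$, with probability at least $1-e^{-c_0d}$,*
$$\|\hat{\mathcal V}-\mathcal V\|_{\rm op}\le\frac{C_0\sqrt{Nd}}{n},\qquad \|\hat\Pi-\Pi\|_{\rm op}\le\frac{2C_0\sqrt{Nd}}{\lambda n}.$$
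*In particular, $n=\lceil d^{(q+2)/4}\log^2d\rceil$ gives an error $O(1/\log d)$.*

The proof is in Appendix B. The exponent does not depend on the link. With $q=2$ the sample size is nearly linear, even for the link of Proposition 1.

## 4 Lower bound over designs

### 4.1 Statistics of low label degree

Let $X=(x_1,\dots,x_n)$. A matrix-valued statistic has *label degree at most $D$* if
$$F=\sum_{A\subset\{1,\dots,n\},\ |A|\le D}F_A\big(X,(y_i)_{i\in A}\big)$$
for square-integrable functions $F_A$ with values in $\mathbb R^{d\times d}$. These functions may depend on $p$, on $g$, and on any side data independent of $w$ and the noise. There is no limit on their computational cost. This is the low coordinate degree of [12], imposed on the responses only.

With deterministic slices and slice weights, the SADE and SPHD matrices have label degree two, as do their analogues of every order. This holds whether the scores are exact or learned from covariates, as in the two-step approach of [1]. The matrix $\hat{\mathcal V}$ also has label degree two. A polynomial of degree $r$ in any of these matrices has label degree at most $2r$.

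Following the low-degree approach to estimation [13], we draw the columns of $w$ independently from $\mathcal N(0,I_d/d)$, independently of $X$, and measure
$$\operatorname{corr}(F)=\frac{\mathbb E\langle F,ww^\top\rangle}{(\mathbb E\|F\|_F^2)^{1/2}} .$$
The identity matrix achieves $k/\sqrt d$ without any data. The largest possible value is $\sqrt k+o(1)$.

**Theorem 2.** *Assume (A1)–(A3), with $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, and a bounded link of order at least $m\ge2$. Assume either that (A4) holds, or that $g$ is scale invariant, meaning $g(sz)=g(z)$ for all $s>0$. Let $\iota=2$ if $g$ is even and $\iota=1$ otherwise, and set*
$$\alpha=\min\Big\{\frac m2,\ \frac{q+\iota}4\Big\}.$$
*There is a constant $C$, depending only on $g,\sigma,m,q,K$, with the following property. If $d\ge C$, $D\ge2$ and $1\le n\le d^\alpha/(D\log d)^C$, then every statistic of label degree at most $D$ satisfies*
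$$\operatorname{corr}(F)\le\frac{k+1}{\sqrt d}.$$

The proof is in Appendix C. It starts from the cumulant bound of Schramm and Wein [13], in the dual form of Sohn and Wein [14]. The main step bounds the cumulants under an arbitrary design by grouping the observations at all scales of alignment at once.

### 4.2 The optimal exponent

**Corollary 1.** *Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let the link be bounded, even, non-degenerate, and of order at least $m\ge(q+2)/2$.*

*(i) Under the design (1), with $n=\lceil d^{(q+2)/4}\log^2d\rceil$, some statistic of label degree $O(\log d)$ has correlation $\sqrt k-o(1)$.*

*(ii) Consider any design satisfying (A2) and (A3), and also (A4) unless $g$ is scale invariant. For large $d$, $D\ge2$ and $n\le d^{(q+2)/4}/(D\log d)^C$, no statistic of label degree at most $D$ has correlation above $(k+1)/\sqrt d$.*

Part (ii) is Theorem 2, and part (i) is proved in Appendix B.

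For every $q$, there is a scale-invariant link with $k=2$ to which the corollary applies. Take an even $m\ge(q+2)/2$ and
$$g(z)=\operatorname{sign}\operatorname{Re}\,(z_1+\mathrm iz_2)^m,$$
which is a variant of the planar construction of [15]. Rotation by $\pi/m$ changes the sign of $g$, so all its angular frequencies are odd multiples of $m$. Hence $g$ is orthogonal, under the Gaussian law, to polynomials of degree less than $m$. Since $g$ takes two values almost everywhere, it has order at least $m$. If it were invariant along one direction, it would also be invariant along the rotated direction, and so be constant. It is therefore non-degenerate.

The two theorems also tell us when the Gaussian exponent can be beaten in this class of statistics. For a bounded, even, non-degenerate link of order $m\ge2$ with Gaussian noise, some design satisfying (A2)–(A4) achieves an exponent below $m/2$ if and only if $q<2m-2$.

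## 5 Conclusion

Changing the design alone does not make SADE or SPHD exhaustive. Pairing observations within the components of a mixture does, at a price set by the tails of the design. With $q$ bounded moments, the best exponent valid for all links is $(q+2)/4$, among statistics of polylogarithmic label degree and designs satisfying (A2).

The lower bound concerns this class of statistics and is not a statement about all polynomial-time algorithms. It does not cover slices chosen from the responses, or the nuclear norm program of [1]. For an individual link that is not even, our bounds leave the best exponent open.

## A Proofs

### A.1 Proof of Proposition 1

We use the following Borsuk–Ulam theorem [16], a standard tool for mass partitions. Let $\Phi_1,\dots,\Phi_r$ be continuous real functions on $(\mathbb S^{d-1})^k$. Suppose that $\Phi_i$ is odd in $w_l$ for $l$ in a non-empty set $J_i$, and even in the other arguments. If
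$$\prod_{i}\sum_{l\in J_i}t_l\ne0\quad\text{in }\ \mathbb F_2[t_1,\dots,t_k]/(t_1^d,\dots,t_k^d),$$
then the $\Phi_i$ have a common zero. The product is a non-zero polynomial, so the condition holds whenever each $l$ belongs to fewer than $d$ of the sets $J_i$.

For each multi-index $a$ with $1\le|a|<k$, let
$$\Phi_a(w)=\int g(w^\top x)\,\partial_{w_1}^{a_1}\cdots\partial_{w_k}^{a_k}p(x)\,dx .$$
This function is continuous by dominated convergence. It is odd in $w_l$ when $a_l$ is even, and even in $w_l$ otherwise. Since $|a|<k$, some $a_l$ is zero. Add to this family the functions $w_l^\top w_{l'}$ for $l<l'$. Each $l$ then belongs to at most $\binom{2k-1}{k}+k<4^k$ sets, and to exactly $6+2=8$ sets when $k=3$. A common zero is an orthonormal $w$ with all $\Phi_a(w)=0$.

Fix this $w$ and $1\le j<k$. The tensor $\int g(w^\top x)\nabla^jp(x)\,dx$ vanishes on tuples of columns of $w$. It also vanishes when one argument is a vector $v$ with $w^\top v=0$, by integration along lines parallel to $v$. Hence $\mathbb E[g(w^\top x)S_j(x)]=0$. Likewise $\mathbb E S_j(x)=0$. Since $g(w^\top x)=\pm1$ almost surely, $\mathbb E(\phi(y)|x)$ is an affine function of $g(w^\top x)$ for every bounded $\phi$. Thus $\mathbb E[\phi(y)S_j(x)]=0$. ∎

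### A.2 Proof of Lemma 1

**Choosing the centers.** Draw the centers independently from $\mathcal N(0,I_d)$. Almost surely, the following hold, the first two for all large $d$.

- (C1) $|\|\mu_c\|^2-d|\le\sqrt d\log d$ and $\|\mu_c-\mu_{c'}\|^2\ge d$ for all $c\ne c'$.
- (C2) $(N^{-1}\sum_c|v^\top\mu_c|^q)^{1/q}\le C_q$ for all unit $v$.
- (C3) For every $k$ and every sequence $O_d\in\mathbb R^{d\times k}$ with orthonormal columns, the empirical law of the $O_d^\top\mu_c$ converges weakly to $\mathcal N(0,I_k)$.

In each case we bound the failure probability and apply the Borel–Cantelli lemma. Property (C1) follows from chi-square tail bounds.

For (C2), fix $v$. The quantity $(\sum_c|v^\top\mu_c|^q)^{1/q}$ is a 1-Lipschitz function of a standard Gaussian vector, and its mean is $O(N^{1/q})$. It exceeds its mean by $3\sqrt d\le3N^{1/q}$ with probability at most $e^{-9d/2}$. A $1/2$-net of the sphere with at most $5^d$ points gives (C2).

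For (C3), fix a 1-Lipschitz function $h$ on $\mathbb R^k$ and $s>0$. For each $O$, the average $N^{-1}\sum_ch(O^\top\mu_c)$ deviates from its mean by more than $s$ with probability at most $2e^{-Ns^2/2}$. By (C2), this average is $C_q$-Lipschitz in $O$ for the Frobenius norm. An $s$-net of the matrices $O$ has $e^{O(d)}$ elements, and $N/d\to\infty$. Taking countably many $k$, $h$ and $s$ gives (C3).

Fix such centers. Then (A3) follows from (C2). Assumption (A4) follows from (C1) and Gaussian tail bounds, because $\|x\|^2=\frac12\|\mu_c\|^2+\frac12\|\xi\|^2+\mu_c^\top\xi$. Assumption (A2) follows from (C1), the identity $S_1(x)=\sqrt2\,\mathbb E(\xi|x)$, and Jensen's inequality. The bound on the covariance is immediate from (1).

**Computing the moment.** Write $w/\sqrt2=OB$, where $O$ has orthonormal columns and $B$ is symmetric with spectrum in $[1/3,2]$. The part of $\xi$ orthogonal to $O$ is centered and independent of $y$. Hence
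$$\mathcal V_c:=\mathbb E\big(e^{-|y-y'|}\xi\xi'^\top\,\big|\,c\big)=O\,\Psi_B(O^\top\mu_c)\,O^\top$$
for a symmetric $k\times k$ matrix $\Psi_B(a)$. Let $\psi$ be the characteristic function of $\varepsilon$ and $\zeta\sim\mathcal N(0,I_k)$. The Fourier representation of $e^{-|\cdot|}$ gives
$$v^\top\Psi_B(a)v=\int|\psi(\omega)|^2\,\Big|\mathbb E\big[v^\top\zeta\;e^{\mathrm i\omega g(B(a+\zeta))}\big]\Big|^2\frac{d\omega}{\pi(1+\omega^2)} .$$
Thus $0\preceq\Psi_B(a)\preceq I_k$. The expression is jointly continuous in $(B,a,v)$, as one sees by taking $B(a+\zeta)$ as the variable of integration.

**Positivity.** Suppose that $\mathbb E_{a\sim\mathcal N(0,I_k)}\,v^\top\Psi_B(a)v=0$ for a unit vector $v$. The inner expectation above is the derivative along $v$ of the Gaussian convolution of $h_\omega=e^{\mathrm i\omega g(B\,\cdot)}$. For almost every $\omega$ near zero, this derivative therefore vanishes identically.

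Gaussian convolution is injective on bounded functions, so $h_\omega(\cdot+sv)=h_\omega$ almost everywhere, for each $s$. Letting $\omega\to0$ along a sequence shows that $g$ is invariant along $Bv$, a contradiction. By compactness, $\mathbb E_a\,v^\top\Psi_B(a)v\ge2\lambda$ for some $\lambda>0$, uniformly in $(B,v)$.

If the lemma failed along a sequence $(O_d,B_d,v_d)$, we could pass to a subsequence with $B_d\to B$ and $v_d\to v$. By (C3) and joint continuity, $N^{-1}\sum_cv_d^\top\Psi_{B_d}(O_d^\top\mu_c)v_d$ would have a limit of at least $2\lambda$. This is a contradiction. ∎

## B Proof of consistency

**Proof of Theorem 1.** For $2\le n\le N$, we have $n^2/(16N)\le M\le n^2/(2N)$. Let $J_c$ indicate that component $c$ is drawn at least twice. On that event, let $Z_c^\circ=\frac12e^{-|y-y'|}(\xi\xi'^\top+\xi'\xi^\top)$, computed from its first two draws. We write $\hat{\mathcal V}-\mathcal V=T_1+T_2+T_3$, with
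$$T_1=\hat{\mathcal V}-\frac1M\sum_cJ_cZ_c^\circ,\qquad T_2=\frac1M\sum_cJ_c\mathcal V_c-\mathcal V,\qquad T_3=\frac1M\sum_cJ_c(Z_c^\circ-\mathcal V_c).$$

**Bounding $T_1$.** Let $x$ come from component $c$, and let $\Delta=\mu_c-\mu_{c'}$ with $c'\ne c$. By (C1), with probability at least $1-e^{-d/32}$,
$$\|\sqrt2x-\mu_{c'}\|^2-\|\sqrt2x-\mu_c\|^2=\|\Delta\|^2+2\xi^\top\Delta\ge d/2 .$$
Take a union bound over all observations and all $c'$, and require also $\|\xi_i\|\le2\sqrt d$. On the resulting event all assignments are correct, and the posterior mass of the wrong components is at most $Ne^{-d/4}$. Hence $\|S_1(x_i)/\sqrt2-\xi_i\|\le3\sqrt dNe^{-d/4}$. Since $N$ is polynomial in $d$, we get $\|T_1\|_{\rm op}\le e^{-\Omega(d)}$ with probability $1-e^{-\Omega(d)}$.

**Bounding $T_2$.** The $J_c$ are increasing functions of the occupancy numbers. They are therefore negatively associated, and Chernoff bounds apply to their sums with weights in $[0,1]$ [17]. Fix a unit vector $v$ and $0<s\le1$. We have $v^\top\mathcal V_cv\in[0,1]$ and $\mathbb E\sum_cJ_c=M$. So $|v^\top T_2v|\le s$ and $\sum_cJ_c\le2M$, except with probability $3e^{-\Omega(Ms^2)}$.

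**Bounding $T_3$.** Given the components of all observations, the variables $v^\top Z_c^\circ v$ are independent, with means $v^\top\mathcal V_cv$. Each is bounded in absolute value by $|v^\top\xi|\,|v^\top\xi'|$. When $\sum_cJ_c\le2M$, Bernstein's inequality gives $|v^\top T_3v|\le s$, except with probability $2e^{-\Omega(Ms^2)}$.

Take $s$ to be a large constant times $\sqrt{d/M}$, and a union bound over a $1/4$-net with at most $9^d$ points. This proves the first inequality. The second follows from Lemma 1 and the Davis–Kahan theorem. ∎

**Proof of Corollary 1(i).** Let $P(u)=\mathbb P(\mathrm{Bin}(r,u^2/4)\ge r\lambda^2/32)$ for $|u|\le2$. This is a polynomial of degree at most $2r$. By Hoeffding's inequality, we can choose $r=O(\log d)$ so that $P$ is within $1/d$ of $0$ on $[-\lambda/4,\lambda/4]$, and within $1/d$ of $1$ on $[\lambda/2,2]$. Let $F=P(\hat{\mathcal V})$, which has label degree at most $4r$.

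With probability $1-e^{-\Omega(d)}$, the singular values of $w$ lie in $[1/2,2]$ and the bounds of Theorem 1 hold. On this event,
$$\|F-\Pi\|_F\le\|F-\hat\Pi\|_F+\|\hat\Pi-\Pi\|_F=o(1).$$
The complement is negligible. Indeed $|P(u)|\le(1+u^2)^r$ on $\mathbb R$, so (A2) gives $\mathbb E\|F\|_F^4\le e^{O(\log^2d)}$. Since $\mathbb E\langle\Pi,ww^\top\rangle=k$, we obtain $\operatorname{corr}(F)\to\sqrt k$. ∎

## C Proof of the lower bound

Let $L=D\log d$ and $\Theta=ww^\top$. The constants $c_i,C_i$ below depend on $g,\sigma,m,q,K$, but not on the constant $C$ of the theorem. Since $n\ge1$, taking $C$ large ensures that $d$ is large and $L\le d^{1/100}$. Also $n\le d^{q/2}$. We condition throughout on any side data.

Set $u_i=x_i/\|x_i\|$ if $g$ is scale invariant, and $u_i=x_i/\sqrt d$ otherwise. In both cases $g(w^\top x_i)=g(z_i)$, where $z_i=\sqrt d\,w^\top u_i$. For $T\subset\{1,\dots,n\}$, let $\Gamma_T=(u_i^\top u_j)_{i,j\in T}$. Given $X$, the vector $(z_i)_{i\in T}$ is centered Gaussian with covariance $\Gamma_T\otimes I_k$.

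### C.1 A good event for the covariates

**Lemma 2.** *There is an event $\mathcal E$, depending only on $X$, with $\mathbb P(\mathcal E^c)\le3d^{-3}$, on which*
$$\|x_i\|\ge c_1\sqrt{d/L},\qquad \big|\|u_i\|^2-1\big|\le KL/\sqrt d\le1\qquad\text{for all }i,\tag{2}$$
*and $\Gamma_T\succeq\eta I$ for all $|T|\le D$, where $\eta=c_2L^{-3}\le1$.*

*Proof.* We use a Hardy inequality. Let $P$ be the projector on the orthogonal complement of a subspace of dimension at most $D$. Let $j=\lceil(q+3)L\rceil\le d/4$. For $s>0$, put $b(x)=(\|Px\|^2+s)^{-1/2}$. The vector field $b(x)^jPx$ is bounded and has bounded derivatives. Its divergence is at least $(\operatorname{rank}P-j)b^j\ge(d/2)b^j$, and its norm is at most $b^{j-1}$. Integration by parts and Hölder's inequality give
$$\tfrac d2\,\mathbb Eb^j\le\mathbb E\big[\|S_1\|\,b^{j-1}\big]\le(\mathbb E\|S_1\|^j)^{1/j}\,(\mathbb Eb^j)^{1-1/j}.$$
By (A2), $(\mathbb E\|S_1\|^j)^{1/j}=O(\sqrt{jd})$. Letting $s\to0$ and applying Markov's inequality yields
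$$\mathbb P\big(\|Px\|<c_1\sqrt{d/L}\big)\le e^{-j}.$$

Apply this to $x_i$ and the span of $\{x_l:l\in T\setminus\{i\}\}$. There are at most $(2n)^D\le e^{qL}$ pairs $(i,T)$, so the total failure probability is at most $d^{-3}$. By (A2), $\max_i\|x_i\|\le K\sqrt{jd}$ except with probability $d^{-3}$. The second part of (2) is trivial in the scale-invariant case. Otherwise it fails with probability at most $nd^{-2q}\le d^{-3}$, by (A4).

Outside these events, each $u_i$ is at distance $\Omega(1/L)$ from the span of the other vectors indexed by $T$. The diagonal entries of $\Gamma_T^{-1}$ are the inverse squares of these distances, so $\operatorname{tr}\Gamma_T^{-1}=O(L^3)$. ∎

### C.2 Reduction to cumulants

Fix $X$. Let $\varphi_\sigma$ be the density of the noise, and $f_i(y)=\varphi_\sigma(y-g(z_i))$. Let $f_+(y)$ and $f_-(y)$ be the supremum and infimum of $\varphi_\sigma(y-b)$ over $|b|\le\sup|g|$. Then $\chi=\int f_+^2/f_-$ is finite.

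For fixed numbers $y_T=(y_i)_{i\in T}$, let $\kappa_T(y_T)$ be the joint cumulant, over $w$, of $\Theta$ and the variables $f_i(y_i)$, $i\in T$. It is taken entrywise in $\Theta$. In particular $\kappa_\emptyset=(k/d)I_d$. Put
$$\bar\kappa_T=\sup_{y_T}\frac{\|\kappa_T(y_T)\|_F}{\prod_{i\in T}f_+(y_i)} .$$

**Lemma 3.** *Every statistic of label degree at most $D$ satisfies*
$$\operatorname{corr}(F)^2\le\frac{k^2}d+\sum_{1\le|T|\le D}\chi^{|T|}\,\mathbb E\big[1_{\mathcal E}\,\bar\kappa_T^2\big]+O(d^{-3}).$$

*Proof.* Define $U_T=\kappa_T(y_T)/\prod_{i\in T}f_i(y_i)$, evaluated at the observed responses, and $U=\sum_{|T|\le D}U_T$. A cumulant of order at least two vanishes when one argument is constant. Hence $\int\kappa_T\,dy_i=0$ for $i\in T$. Given $(X,w)$, the matrix $U_T$ therefore has mean zero in each $y_i$, $i\in T$. It follows that the $U_T$ are mutually orthogonal, and that $U_T$ is orthogonal to $F_A$ unless $T\subset A$.

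For $T\subset A$,
$$\mathbb E(\langle U_T,F_A\rangle|X)=\int\langle\kappa_T(y_T),F_A\rangle\;\mathbb E_w\prod_{i\in A\setminus T}f_i(y_i)\;dy_A .$$
The moment-cumulant formula, grouped by the block that contains $\Theta$, reads
$$\mathbb E_w\Big[\Theta\prod_{i\in A}f_i(y_i)\Big]=\sum_{T\subset A}\kappa_T(y_T)\;\mathbb E_w\prod_{i\in A\setminus T}f_i(y_i).$$
Summing over $T$ and $A$ gives $\mathbb E(\langle F,\Theta\rangle|X)=\mathbb E(\langle F,U\rangle|X)$. Moreover $\mathbb E(\|U_T\|_F^2|X)\le\chi^{|T|}\bar\kappa_T^2$.

We conclude by applying the Cauchy–Schwarz inequality to $F$ and $1_{\mathcal E}U+1_{\mathcal E^c}\Theta$. Here we use that $\Theta$ is independent of $X$ and that $\mathbb E\|\Theta\|_F^2=O(1)$. ∎

### C.3 Bounding the cumulants

**Lemma 4.** *If $1\le t=|T|\le D$, then $\mathbb E[1_{\mathcal E}\,\bar\kappa_T^2]\le d^{-1}(L^{C_1}d^{-\alpha})^t$.*

*Proof.* Fix $X\in\mathcal E$ and $y_T$. Let $h_i(z)$ be the function $\varphi_\sigma(y_i-g(z))/f_+(y_i)$ minus its mean under $\mathcal N(0,I_k)$. Then $|h_i|\le1$, and $h_i$ is even if $g$ is. Since the link has order at least $m$, the function $h_i$ is orthogonal under $\mathcal N(0,I_k)$ to all polynomials of degree less than $m$. This holds first for almost every $y_i$, and then for all $y_i$ by continuity.

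Let $\mathcal K(\Gamma)$ be the joint cumulant of the $h_i(z_i)$, $i\in T$, when $(z_i)$ is centered Gaussian with covariance $\Gamma\otimes I_k$. We regard it as a function of the entries $\Gamma_{ab}$, $a\le b$.

**Removing $\Theta$.** Let $A$ be symmetric with $\|A\|_F=1$. Tilting the law of $w$ by $e^{s\langle A,\Theta\rangle}$ replaces $\Gamma_{ab}$ by $u_a^\top(I-2sA/d)^{-1}u_b$. The derivative at $s=0$ of the tilted cumulant is the joint cumulant of $\langle A,\Theta\rangle$ and the $h_i(z_i)$. Since $\|u_a\|^2\le2$,
$$\frac{\|\kappa_T(y_T)\|_F}{\prod_if_+(y_i)}\le\frac4d\sum_{a\le b}|\partial_{ab}\mathcal K(\Gamma_T)| .\tag{3}$$

**Analytic continuation.** Let $\Gamma^0\succeq\eta I$ be real. Let $\Delta$ be complex symmetric, with entries of modulus at most $\eta/(3D)$. Then $R=(\Gamma^0)^{-1/2}\Delta(\Gamma^0)^{-1/2}$ has operator norm at most $1/3$. Hence $|\det(I+R)|\ge(2/3)^t$, and $\operatorname{Re}v^\top(I+R)^{-1}v\ge\|v\|^2/2$ for real $v$.

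The Gaussian density with covariance $(\Gamma^0+\Delta)\otimes I_k$ is therefore holomorphic in $\Delta$, with $L^1$ norm at most $3^{kt/2}\le2^{kt}$. The same argument applies to principal submatrices. In the expression of a cumulant through moments, the absolute values of the coefficients sum to at most $t^t$. Thus $|\mathcal K(\Gamma^0+\Delta)|\le(2^kt)^t$.

We index monomials in the entries of $\Delta$ by multigraphs $H$ on $T$, with loops for diagonal entries. Write $|H|$ for the number of edges, and let $r_0=\eta/(6D)$. By Cauchy's estimates, the Taylor coefficient of $H$ in $\partial_{ab}\mathcal K$ at $\Gamma^0$ has modulus at most
$$(2^kt)^t\,r_0^{-1-|H|}.\tag{4}$$

**Choosing the base point.** Let $\delta=r_0/D^2$ and $\rho=C_2L^2/(\delta^2d)$, where $C_2\ge K^2$ is fixed below. Then $1/d\le\rho=O(L^{14}/d)$, and so $\rho<1$. Define
$$r_{ij}=\min\{1,|u_i^\top u_j|/\delta\}\quad(i\ne j),\qquad r_{ii}=\big|\|u_i\|^2-1\big|/\delta .$$
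By (2), $r_{ii}^2\le\rho$. For $s\ge0$, let $\pi_s$ be the partition of $T$ into the connected components of the graph $\{ij:i\ne j,\ r_{ij}^2\ge e^{-s}\}$. These partitions become coarser as $s$ grows.

Obtain $\Gamma^0$ from $\Gamma_T$ by setting to zero the entries between different blocks of $\pi_0$, and setting to one the diagonal entries of its singleton blocks. Then $\Gamma^0\succeq\eta I$. Each non-zero entry $e$ of $\Delta=\Gamma_T-\Gamma^0$ has modulus $\delta r_e\le\delta$.

**Vanishing coefficients.** A multigraph with a non-zero coefficient in the Taylor series of $\mathcal K$ at $\Gamma^0$ has two properties.

(a) *Each singleton $\{i\}$ of $\pi_0$ has degree at least $m$, with loops counted twice.* Differentiating a Gaussian density in $\Gamma_{jl}$ applies the operator $\nabla_{z_j}\!\cdot\nabla_{z_l}$, with a factor $1/2$ if $j=l$. At $\Gamma^0$, the vector $z_i$ is standard Gaussian and independent of the others. The integral of $h_i$ against a derivative of order less than $m$ of its density is zero. Each term in the expression of $\mathcal K$ through moments has exactly one factor that involves the index $i$, so (a) follows.

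(b) *At least $\iota$ edges leave each non-empty proper subset $B\subset T$ that is a union of blocks of $\pi_0$.* If the entries between $B$ and its complement are zero, the two groups of variables are independent and $\mathcal K=0$. So at least one edge leaves $B$. If $g$ is even, replacing $z_i$ by $-z_i$ for $i\in B$ negates these entries and preserves $\mathcal K$. The number of edges leaving $B$ is then even.

Call $H$ *admissible* if adding a single edge or loop to it can produce a multigraph satisfying (a) and (b). Only admissible multigraphs occur in $\partial_{ab}\mathcal K$. There are at most $D^2$ variables, so
$$\sum_H(\delta/r_0)^{|H|}\le(1-D^{-2})^{-D^2}\le4 .$$
By (4),
$$|\partial_{ab}\mathcal K(\Gamma_T)|\le\frac{4(2^kt)^t}{r_0}\,\sup_{H\text{ admissible}}\ \prod_{e\in H}r_e .\tag{5}$$
The right-hand side does not depend on $y_T$.

**Counting edges at each scale.** Let $H$ be admissible, and let $0\le s<\ell:=\log(1/\rho)$. Call an edge *exposed* if it joins two blocks of $\pi_s$, or is a loop at a singleton of $\pi_s$. Every exposed edge has $r_e^2<e^{-s}$.

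Put $\nu(B)=m$ for a singleton block and $\nu(B)=\iota$ for any other block. By (a) and (b), the number of exposed edges of $H$ is at least $\frac12\sum_{B\in\pi_s}\nu(B)-1$. The term $-1$ accounts for the added edge. When $\pi_s=\{T\}$ and $t\ge2$, the claim is trivial because $\iota\le2$.

Every block satisfies
$$\frac{\nu(B)}2+\frac q2(|B|-1)\ge\alpha|B| .\tag{6}$$
For a singleton, this says $m/2\ge\alpha$. For $|B|\ge2$, the left-hand side exceeds $|B|(q+\iota)/4$ by $(|B|-2)(q-\iota)/4\ge0$.

Summing (6) over the blocks, $H$ has at least $\alpha t-1-\frac q2(t-|\pi_s|)$ edges with $r_e^2<e^{-s}$. Integration over $s$ gives
$$\sum_{e\in H}\log r_e^{-2}\ \ge\ (\alpha t-1)\,\ell-\frac q2\int_0^\ell(t-|\pi_s|)\,ds .$$

Let $\tau$ be a maximum spanning tree on $T$ for the weights $r_{ij}$. By Kruskal's algorithm, exactly $t-|\pi_s|$ of its edges satisfy $r_e^2\ge e^{-s}$. The last integral therefore equals $\sum_{e\in\tau}\log\max\{1,r_e^2/\rho\}$. Bounding the term of $\tau$ by a sum over all spanning trees, we get
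$$\sup_{H\text{ admissible}}\ \prod_{e\in H}r_e^2\ \le\ \rho^{\alpha t-1}\sum_{\tau'}\ \prod_{e\in\tau'}\big(1+(r_e^2/\rho)^{q/2}\big).\tag{7}$$

**Averaging over the design.** Let $\tilde u_i=u_i$ if $x_i$ satisfies (2), and $\tilde u_i=0$ otherwise. These vectors are independent and agree with the $u_i$ on $\mathcal E$. By (A3), for $i\ne j$,
$$\mathbb E\big(|\tilde u_i^\top\tilde u_j|^q\,\big|\,\tilde u_j\big)\le(C_3L/d)^{q/2}.$$
Choose $C_2\ge C_3$. After replacing $u_i$ by $\tilde u_i$, each factor in (7) has conditional mean at most $2$, given either endpoint. Integrating out the leaves one at a time bounds the mean of each product by $2^t$. There are at most $t^t$ spanning trees.

Combining (3), (5) and (7),
$$\mathbb E\big[1_{\mathcal E}\,\bar\kappa_T^2\big]\le\Big(\frac{16\,t^2(2^kt)^t}{d\,r_0}\Big)^2(2t)^t\rho^{\alpha t-1}.$$
Finally $t\le L$, $r_0^{-1}=O(L^4)$, $\rho^{-1}\le d$ and $\rho=O(L^{14}/d)$. This gives the lemma. ∎

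### C.4 Proof of Theorem 2

Choose $C$ so large that $\chi\,nL^{C_1}d^{-\alpha}\le1/2$. There are at most $n^t$ sets of size $t$. By Lemmas 3 and 4, for large $d$,
$$\operatorname{corr}(F)^2\le\frac{k^2}d+\frac1d\sum_{t\ge1}2^{-t}+O(d^{-3})\le\frac{(k+1)^2}{d}.\qquad∎$$
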